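\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\dN}{{\mathbb N}}
\newcommand{\dR}{{\mathbb R}}
\newcommand{\dP}{{\mathbf P}}
\newcommand{\dQ}{{\mathbf Q}}
\newcommand{\dE}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}

\begin{document}

\title{Absorbing Blackwell Games\\ with a One-Stage Delay in Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

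\begin{abstract}
Ashkenazi-Golan, Flesch, and Solan (2022) proved that two-player absorbing games with tail-measurable payoffs have $\ep$-equilibria, and asked whether perfect monitoring is needed. We show that, with random private signals, existence can fail even if every action is disclosed to every player at most one stage late.

First, we give a three-player game in which two of the players are permanently one stage late, independently and with probability $q$, and each of them knows only her own lag. For every $q\in(0,\frac12]$ this game has no $\ep$-equilibrium for small $\ep$, not even a normal-form correlated one.

Second, we consider two-player constant-sum games with payoffs in $[0,1]$, whose signals may depend on past actions and past signals and eventually reveal all actions. The possible pairs of maxmin and minmax values are exactly those with $\lv\le\uv$ and $\sqrt{\lv}+\sqrt{1-\uv}\ge1$, and all of them occur with a delay of one stage. In particular, one such game has no $\ep$-equilibrium for any $\ep<\frac14$.
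\end{abstract}

\section{Introduction}

Ashkenazi-Golan, Flesch, and Solan (2022) introduced absorbing Blackwell games. In these games each action profile ends the play with some probability, and a play that never ends is evaluated by bounded Borel functions of the actions. They proved that an $\ep$-equilibrium exists for every $\ep>0$ when there are two players and the payoffs are tail-measurable, and they listed five directions in which the theorem might be extended. Four of these concern the number of players, the payoffs, and the states, and are covered by a recent preprint of Yin (2026) on multiplayer stochastic games with Borel payoffs and perfect monitoring. The remaining direction is imperfect monitoring. For it they refer to Shmaya (2011) and Arieli and Levy (2015), who proved that win-lose games have a value when every action is eventually learned, from deterministic and from random signals respectively.

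One may expect a short delay in monitoring to be harmless. A tail-measurable payoff ignores any finite number of stages, so a punishment that starts one stage late should be as good as one that starts on time. We show that with random private signals this expectation is wrong. In all our examples the payoffs are commonly known and depend only on the actions, and every action is disclosed to everybody at most one stage late.

Our first result (Theorem~\ref{thm-three}) concerns a very mild imperfection. There are three players. At the outset, each of players 1 and 2 privately learns whether she will see the actions on time or one stage late, the latter having probability $q\in(0,\frac12]$. There are no other random signals. We construct one absorbing game in which the infimum of the $\ep$ that allow an $\ep$-equilibrium lies between $q/300$ and $q$. Normal-form correlation does not remove the lower bound.

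Our second result (Theorem~\ref{thm-two}) concerns two-player constant-sum games with payoffs in $[0,1]$. Here the signals may depend on past actions and past signals. Provided that they eventually reveal all actions, the maxmin value $\lv$ and the minmax value $\uv$ satisfy
\[
\sqrt{\lv}+\sqrt{1-\uv}\ \ge\ 1,
\]
and apart from $\lv\le\uv$ this is the only restriction. Thus the two-player existence theorem fails under such monitoring, and the largest possible gap $\uv-\lv$ is exactly $\frac12$. We also find all possible pairs $(\lv,\uv)$ when the payoffs lie in $\{0,\frac1n,\ldots,1\}$. For $n=1$ this is the determinacy of win-lose games, while for $n=2$ the gap can already be $\frac13$. The two-player examples need no absorption, but their signals are produced by a device with hidden memory.

\medskip
\noindent\textbf{Related literature.}
Under perfect monitoring, Martin (1998) proved that zero-sum Blackwell games with bounded Borel payoffs have a value. Ashkenazi-Golan, Flesch, Predtetchinski, and Solan (2022) obtained $\ep$-equilibria in multiplayer repeated games with tail-measurable payoffs. For multiplayer absorbing games with average payoffs, Solan and Vohra (2002) obtained normal-form correlated $\ep$-equilibria, and a preprint of Cardozo (2026) dispenses with the correlation. An earlier preprint of Simon (2023) claims a four-player counterexample under perfect monitoring, which is incompatible with the theorem of Yin (2026). Our proofs use none of these preprints.

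Zero-sum games without a value are known when the payoff depends on something that a player does not observe: an action in the endurance games of Shmaya (2011, Section~2), or a state in Gurel-Gurevich (2009), Gimbert et al.\ (2016), and Bar Castellon Koltun, Lehrer, and Solan (2025). From such examples we borrow the idea of waiting until the opponent has almost certainly made any move that she will ever make. What we add is the exact range of $(\lv,\uv)$, and its realization by tail-measurable functions of actions that everybody observes. The determinacy of win-lose games, which we need for the inequality above, is essentially the theorem of Shmaya and of Arieli and Levy. We repeat Shmaya's argument in order to include absorption.

Our three-player game is an undiscounted version of the war of attrition over who provides a public good (Bliss and Nalebuff (1984)). That imitation among types can destroy equilibrium in undiscounted games was shown by Koren (1992), for players who privately know their payoffs. The use of absorbing actions to force an opponent to randomize comes from the Big Match (Blackwell and Ferguson (1968)), and it also appears in Simon (2023).

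\medskip
\noindent\textbf{Structure of the paper.}
Section~\ref{sec-model} contains the model, and Section~\ref{sec-main} the two theorems together with the games behind them. The first theorem is proved in Section~\ref{sec-three}. Section~\ref{sec-aux} studies auxiliary games, which are used in Section~\ref{sec-two} to prove the second theorem. Section~\ref{sec-open} lists what remains open.

\section{Model}\label{sec-model}

\subsection{Absorbing Blackwell games}

\begin{definition}
An \emph{absorbing Blackwell game with tail-measurable payoffs} consists of a finite set $I$ of players, finite action sets $(A_i)_{i\in I}$ with product $A$, an absorption probability $p:A\to[0,1]$, and, for each $i\in I$, an absorbing payoff $r_i:A\to\dR$ and a bounded Borel function $g_i:A^\dN\to\dR$ whose value does not change when finitely many coordinates are changed.
\end{definition}

From now on we call this simply a \emph{game}. At stage $t=1,2,\ldots$ the players simultaneously choose a profile $a_t\in A$. With probability $p(a_t)$ the play is absorbed and player $i$ receives $r_i(a_t)$. If absorption never occurs, she receives $g_i(a_1,a_2,\ldots)$. We write $U_i$ for her realized payoff. The payoffs are \emph{shift-invariant} if $g_i(a_1,a_2,\ldots)=g_i(a_2,a_3,\ldots)$ for every $i$ and every run. This is stronger than tail-measurability.

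\subsection{Monitoring}

A \emph{monitoring structure} specifies a finite set $S_{ti}$ of signals for each stage $t$ and player $i$. At the beginning of stage $t$, a profile $s_t\in\prod_iS_{ti}$ is drawn from a distribution that may depend on $(s_1,a_1,\ldots,s_{t-1},a_{t-1})$, and player $i$ is told $s_{ti}$. Her \emph{private history} at stage $t$ is $(s_{1i},a_{1i},\ldots,s_{t-1,i},a_{t-1,i},s_{ti})$.

\begin{definition}
A monitoring structure
\begin{enumerate}
\item is \emph{eventually revealing} if for every $k$ there is a stage at which each player's private history determines $a_1,\ldots,a_k$;
\item has \emph{delay at most one} if, for every $t$, each player's private history at stage $t+2$ determines $a_t$;
\item is \emph{finite-state} if the signals are produced by a device with finitely many states and signals, whose next state and signal profile are drawn from a distribution that depends only on its current state and the last action profile.
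\end{enumerate}
\end{definition}

In (1) and (2) we disregard histories that contain a signal of probability zero. Under perfect monitoring $a_t$ is known at stage $t+1$. The following structure is finite-state and has delay at most one.

\begin{definition}
Let $I=\{1,2,3\}$ and $q\in(0,1)$. In the \emph{private-lag structure} $\Lambda_q$, each of players 1 and 2 is, independently and once and for all, \emph{slow} with probability $q$ and \emph{fast} otherwise. She is told her own type at stage 1. At stage $t$, player 3 and the fast players are told $a_{t-1}$ (if $t\ge2$), and the slow players are told $a_{t-2}$ (if $t\ge3$). There are no other signals.
\end{definition}

\subsection{Equilibrium and values}

\noindent\textbf{Strategies.} A strategy $\sigma_i$ assigns a mixed action to every private history of player $i$. The players have perfect recall. By Kuhn's theorem (see Aumann (1964)), it is therefore equivalent to let a player draw a pure strategy at the outset, or use any other private randomization. We write $u_i(\sigma)=\dE_\sigma[U_i]$.

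\medskip
\noindent\textbf{Equilibrium.} A strategy profile is an \emph{$\ep$-equilibrium} if no player gains more than $\ep$ by a unilateral deviation. Suppose instead that a profile of pure strategies is drawn from a distribution $\mu$ before the first signal, and that each player is told her own component. We call $\mu$ a \emph{normal-form correlated $\ep$-equilibrium} if no player gains more than $\ep$ by a measurable rule that replaces her recommended strategy with another strategy. Every $\ep$-equilibrium gives such a $\mu$, namely a product measure.

\medskip
\noindent\textbf{Values.} A two-player game is \emph{constant-sum} if all payoffs lie in $[0,1]$ and $r_1+r_2=g_1+g_2=1$. Its maxmin and minmax values are
\[
\lv:=\sup_{\sigma_1}\inf_{\sigma_2}u_1(\sigma_1,\sigma_2),\qquad
\uv:=\inf_{\sigma_2}\sup_{\sigma_1}u_1(\sigma_1,\sigma_2).
\]
If $\sigma$ is an $\ep$-equilibrium, then $\uv\le u_1(\sigma)+\ep$ and $\lv\ge u_1(\sigma)-\ep$, so that
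\begin{equation}\label{eq-gap}
\uv-\lv\le2\ep.
\end{equation}

\section{Main Theorems}\label{sec-main}

\begin{theorem}\label{thm-three}
There is a three-player absorbing Blackwell game with shift-invariant payoffs in $[-4,3]$ that has the following property. For every $q\in(0,\frac12]$, under the private-lag structure $\Lambda_q$, the game has a $q$-equilibrium, but it has no $\frac{q}{300}$-equilibrium, and not even a normal-form correlated one.
\end{theorem}

For the second theorem, let
\[
R:=\bigl\{(\ell,w)\in[0,1]^2:\ \ell\le w,\ \ \sqrt{\ell}+\sqrt{1-w}\ge1\bigr\}.
\]
For $n\in\dN$, let $R_n$ be the convex hull of the points $(\ell^n_k,w^n_k)$, $k=0,\ldots,n$, where
\[
\ell^n_k:=\frac{k(k+1)}{n(n+1)},\qquad w^n_k:=1-\ell^n_{n-k}.
\]
We omit the superscript when $n$ is fixed.

\begin{theorem}\label{thm-two}
Consider two-player constant-sum absorbing Blackwell games with tail-measurable payoffs and eventually revealing monitoring.
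\begin{enumerate}
\item In every such game $(\lv,\uv)\in R$. If all payoffs lie in $\{0,\frac1n,\ldots,1\}$, then $(\lv,\uv)\in R_n$.
\item Every point of $R$ is the pair $(\lv,\uv)$ of such a game with four actions per player, $p\equiv0$, shift-invariant payoffs, and delay at most one. For a point of $R_n$ one can require in addition that the payoffs lie in $\{0,\frac1n,\ldots,1\}$ and that the monitoring be finite-state.
\end{enumerate}
\end{theorem}

On $R$ we have $w-\ell\le2\sqrt\ell-2\ell\le\frac12$, with equality at $(\frac14,\frac34)$. For even $n$ we have $w_{n/2}-\ell_{n/2}=\frac{n}{2(n+1)}$. Together with Eq.~\eqref{eq-gap}, this gives the following.

\begin{corollary}
There is a two-player constant-sum game with shift-invariant payoffs, and a monitoring structure with delay at most one, under which there is no $\ep$-equilibrium for any $\ep<\frac14$. With finite-state monitoring and payoffs in $\{0,\frac1n,\ldots,1\}$, where $n$ is even, the same holds for $\ep<\frac{n}{4(n+1)}$.
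\end{corollary}

The next example is the game of Theorem~\ref{thm-three}.

\begin{example}\label{ex-three}\rm \textbf{(Who volunteers?)}
At stage $t$, player 3 chooses a bit $y_t$. Each player $i\in\{1,2\}$ chooses a bit $x_{ti}$ and decides whether to \emph{challenge}. The play is absorbed if and only if somebody challenges.

In that case the \emph{challenger} is player 1 if she challenged, and player 2 otherwise. The other one of these two players is the \emph{bystander}. A challenge by player $i$ at stage $t$ is \emph{correct} if $x_{ti}=y_t$. The absorbing payoffs are
\[
\begin{array}{c||c|c|c|}
 & \text{challenger} & \text{bystander} & \text{player 3}\\
\hline\hline
\text{correct challenge} & 3 & 3 & -1\\
\hline
\text{wrong challenge} & -4 & 3 & 1\\
\hline
\end{array}
\]
Say that player $i\in\{1,2\}$ \emph{copies} if $x_{t+1,i}=y_t$ for all sufficiently large $t$. The nonabsorbing payoffs are $g_3=0$ and, for $\{i,j\}=\{1,2\}$,
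\[
g_i=\begin{cases}
1&\text{if $i$ copies},\\
2&\text{if $j$ copies and $i$ does not},\\
0&\text{if neither copies}.
\end{cases}
\]
These payoffs are shift-invariant.

Copying is a service that each of players 1 and 2 would like the other to provide. A fast player can always provide it. A slow player can provide it only if she can predict $y_t$ from $a_1,\ldots,a_{t-1}$. But a fast player has this information already at stage $t$, so she could pose as slow and then make a correct challenge. This leaves the service to the fast players. Now a fast player can pose as slow until it is almost certain whether the other player is going to copy, and volunteer only if she is not. Since the payoffs are tail-measurable, this waiting costs nothing, and the two fast players cannot each outwait the other. $\Diamond$
\end{example}

The idea behind Theorem~\ref{thm-two} is easiest to see for $n=2$.

\begin{example}\label{ex-two}\rm \textbf{(A secret push)}
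Two players start from a draw, worth $\frac12$. At any time a player may secretly \emph{push}. The first push wins the game with probability $\frac13$. Otherwise nothing visible happens, but the pusher loses if the opponent ever pushes.

Suppose that player 2 waits until player 1 has almost certainly pushed, if he ever will, and then pushes herself. If he has pushed, he obtains $\frac13$. If he never pushes, he obtains $\frac23\cdot\frac12=\frac13$. So $\lv\le\frac13$, and by symmetry $\uv\ge\frac23$. $\Diamond$
\end{example}

Section~\ref{sec-aux} turns this story into a game in our sense. Pushes are encrypted with private one-time keys, so that the actions themselves can be public. The state of the contest is converted into a tail-measurable payoff by letting it govern how often player 1 sees an action of player 2 on time. Finally, the single push is replaced by $n$ small steps, whose success probabilities are tuned to match the bounds that follow from the determinacy of win-lose games.

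\section{The Proof of Theorem \ref{thm-three}}\label{sec-three}

Consider the game of Example~\ref{ex-three} under $\Lambda_q$, where $q\in(0,\frac12]$. Fix a normal-form correlated $\ep$-equilibrium, and let $\dP$ be the law that it induces on recommendations, types, and plays. We will show that $\ep\ge q/276$.

Let $D$ be the event that the play is absorbed. Let $C_i$ be the event that it is not absorbed and player $i$ copies, and let $N$ be the event that it is not absorbed and neither player copies.

\subsection{Three deviations}

\begin{lemma}\label{lem-abs}
$\dP(D)\le11\ep$.
\end{lemma}

\begin{proof}
Let $m_i^+$ and $m_i^-$ be the probabilities that player $i$ is the challenger and is, respectively, correct and wrong. Put $m^\pm=m_1^\pm+m_2^\pm$.

Player 3 obtains $m^--m^+$. If he chooses independent fair bits instead, any challenge is correct with conditional probability $\frac12$, and he obtains 0. Hence $m^+-m^-\le\ep$.

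Player $i\in\{1,2\}$ can follow her recommendation until it first calls for a challenge, and from that stage on play the bit 0 and never challenge. Where she would have been the challenger, she now receives at least 0. Elsewhere her payoff is unchanged. Hence $4m_i^--3m_i^+\le\ep$, and so $4m^--3m^+\le2\ep$.

It follows that $m^-=(4m^--3m^+)+3(m^+-m^-)\le5\ep$ and $m^+\le6\ep$.
\end{proof}

In the third deviation, a fast player imitates one of her two types for a long time and then improves on the outcome that she foresees. For $i\in\{1,2\}$ define
\[
H_i:=U_i+\one_N+2\cdot\one_{C_i}.
\]

\begin{lemma}\label{lem-imitate}
For $i\in\{1,2\}$,
\begin{align}
\dP\bigl(N\cap\{i\text{ is fast}\}\bigr)&\le\ep,\label{eq-fast}\\
\dE[H_i\mid i\text{ is slow}]-\dE[U_i\mid i\text{ is fast}]&\le\frac{\ep}{1-q}.\label{eq-slow}
\end{align}
\end{lemma}

\begin{proof}
Fix a type $\kappa\in\{\text{slow},\text{fast}\}$, and let $\dQ$ be $\dP$ conditioned on player $i$ having type $\kappa$. Put $H=H_i$ if $\kappa$ is slow, and $H=U_i+\one_N$ if $\kappa$ is fast. We show that, conditionally on being fast, player $i$ can obtain at least $\dE_\dQ[H]$ up to an arbitrarily small error. She is fast with probability $1-q$, and she can obey her recommendation when she is slow, so both inequalities follow.

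A fast player has enough information to carry out the instructions that her recommended strategy gives to type $\kappa$. Call this \emph{imitation}. The types are independent of each other and of the recommendations, and the signals of the other players depend only on their own types and on the actions. Hence, under imitation, the recommendations and the play are distributed according to $\dQ$.

Fix $\delta>0$. Let $\mathcal F_t$ be generated by the play before stage $t$, which a fast player knows at stage $t$. Put
\[
N':=\{\dQ(N\mid\mathcal F_t)>\tfrac12\},\qquad C':=\{\dQ(C_i\mid\mathcal F_t)>\tfrac12\}.
\]
Up to null sets, these events are disjoint and on each of them the play reaches stage $t$. By L\'evy's zero-one law, for all large $t$,
\begin{equation}\label{eq-levy}
\dQ(N\triangle N')+\dQ(C_i\triangle C')\le\delta.
\end{equation}

Suppose that $\kappa$ is slow, and let $\xi_t$ be the bit that the recommended strategy prescribes to the slow type at stage $t+1$. At that stage the slow type knows only $a_1,\ldots,a_{t-1}$ and her own action at stage $t$, which is itself determined by the recommendation and by these profiles. Thus \emph{a fast imitator knows $\xi_t$ at stage $t$}. On $C_i$ we have $\xi_t=y_t$ for all large $t$. Therefore, for all large $t$,
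\begin{equation}\label{eq-predict}
\dQ\bigl(C_i\cap\{\xi_t\ne y_t\}\bigr)\le\delta.
\end{equation}

Fix $t$ so large that Eq.~\eqref{eq-levy} holds, and also Eq.~\eqref{eq-predict} if $\kappa$ is slow. Let the fast player imitate $\kappa$ before stage $t$, and then proceed as follows.
\begin{itemize}
\item On $N'$, she never challenges, and at every stage she repeats the previous bit of player 3.
\item On $C'$, if $\kappa$ is slow, she challenges at stage $t$ with the bit $\xi_t$.
\item In all other cases she goes on imitating.
\end{itemize}
Compare this with imitating forever, for the same recommendations and the same type of the other player. Exclude the exceptional events in Eqs.~\eqref{eq-levy} and \eqref{eq-predict}, whose total probability is at most $2\delta$. Where imitation leads to $N$, the deviator receives 1 if the play is never absorbed, and 3 as the bystander otherwise. Where imitation leads to $C_i$ and $\kappa$ is slow, she receives 3, as a correct challenger or as the bystander. Elsewhere the play is unchanged. In each case she receives at least the value of $H$ under imitation.

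Since $H\le3$ and all payoffs are at least $-4$, her expected payoff is at least $\dE_\dQ[H]-14\delta$.
\end{proof}

\subsection{The lower bound}

We use superscripts for conditioning on the types. For instance, $\dE^{SF}$ is the expectation given that player 1 is slow and player 2 is fast. Adding Eq.~\eqref{eq-slow} for $i=1,2$ gives
\begin{equation}\label{eq-sum}
\begin{split}
\frac{2\ep}{1-q}\ \ge\ {}&q\,\dE^{SS}[H_1+H_2]-(1-q)\,\dE^{FF}[U_1+U_2]\\
&+\dE^{SF}\bigl[(1-q)H_1-qU_2\bigr]+\dE^{FS}\bigl[(1-q)H_2-qU_1\bigr].
\end{split}
\end{equation}
We bound each integrand pointwise. Outside $D$ we have $H_1,H_2\ge1$ and $U_1+U_2\le3$. On $D$ we have $H_1+H_2=U_1+U_2\in\{-1,6\}$. Hence
\[
H_1+H_2\ge2-3\cdot\one_D,\qquad U_1+U_2\le3+3\cdot\one_D.
\]
Next, let $\{i,j\}=\{1,2\}$. The quantity $(1-q)H_i-qU_j$ equals $2-3q$ on $C_j\setminus C_i$. On $C_i$ it is at least $3-5q$, which is at least $2-3q$ because $q\le\frac12$. It equals $1-q$ on $N$, and it is at least $-4+q$ on $D$. Hence
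\[
(1-q)H_i-qU_j\ \ge\ 2-3q-\one_N-6\cdot\one_D.
\]
Insert these bounds in Eq.~\eqref{eq-sum}. The constants add up to $2q-3(1-q)+2(2-3q)=1-q$, and so
\begin{align*}
\frac{2\ep}{1-q}\ \ge\ {}&1-q-\dP^{SF}(N)-\dP^{FS}(N)\\
&-3q\,\dP^{SS}(D)-3(1-q)\,\dP^{FF}(D)-6\,\dP^{SF}(D)-6\,\dP^{FS}(D).
\end{align*}
Multiply by $q(1-q)$. The two terms with $N$ then total at most $2\ep$, by Eq.~\eqref{eq-fast}. The four terms with $D$ total at most $6\,\dP(D)\le66\ep$, by Lemma~\ref{lem-abs}. We obtain
\[
\frac q4\ \le\ q(1-q)^2\ \le\ (2q+68)\,\ep\ \le\ 69\,\ep.
\]
Thus $\ep\ge q/276>q/300$.

\subsection{The upper bound}

Let player 3 choose independent fair bits, and let nobody challenge. Let player 1 repeat the previous bit of player 3 if she is fast, and play the bit 0 if she is slow. Let player 2 always play the bit 0.

Player 3 receives 0 whatever he does. A deviator who challenges receives $-\frac12$ in conditional expectation, and a player who always plays 0 almost surely does not copy. Hence player 1 obtains $1-q$ and cannot obtain more than 1, while player 2 obtains $2(1-q)$ and cannot obtain more than $2(1-q)+q$. The profile is a $q$-equilibrium, and Theorem~\ref{thm-three} is proved.

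\begin{remark}\rm
The example needs both the absorption and the privacy of the lags. If challenges are removed, the constant bits $y_t=x_{t1}=0$ and $x_{t2}=1$ form a 0-equilibrium. If the types are announced, a 0-equilibrium is obtained by letting player 3 choose fair bits, letting the fast player with the smallest index (if there is one) copy, and letting the others play 0, with no challenges. Indeed, a slow player copies fair bits with probability zero.
\end{remark}

\section{The Auxiliary Games}\label{sec-aux}

\subsection{Score games}

\begin{definition}
A \emph{score game} has two players, each with the actions $\{0,1\}$, no absorption, and a monitoring structure in which both players are told the previous action profile. At every stage $t$ there is a \emph{score} $z_t\in[0,1]$, which each player can compute from her private history at that stage. Player 1 maximizes, and player 2 minimizes, the expectation of
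\[
Z:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tz_t.
\]
\end{definition}

The payoff of a score game depends on the signals. We now show that it can be reproduced by one fixed function of the actions.

Let $\Gamma^*$ be the following constant-sum game with $p\equiv0$. At stage $t$, player 1 chooses two bits $(b_{t1},x_t)$ and player 2 chooses two bits $(b_{t2},y_t)$. The payoff of player 1 is
\[
g_1:=\max\Bigl\{0,\ 2\limsup_{T\to\infty}\frac1T\sum_{t=2}^T\one_{\{x_t=y_{t-1}\}}-1\Bigr\}.
\]
Let $\Gamma^*_n$ be the same game with $g_1$ replaced by $\lfloor ng_1\rfloor/n$. Both games have shift-invariant payoffs.

\begin{lemma}\label{lem-reduction}
For every score game $G$ there is a monitoring structure with delay at most one under which $\Gamma^*$ has the same maxmin value and the same minmax value as $G$. If $Z\in\{0,\frac1n,\ldots,1\}$ almost surely under all strategy pairs in $G$, the same is true of $\Gamma^*_n$. If the monitoring in $G$ is finite-state and the score is a function of the state, then the new structure is finite-state.
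\end{lemma}

\begin{proof}
At stage $t$, first draw and deliver the signals of $G$, treating the bits $b$ as the actions in $G$. This determines $z_t$. Then tell $a_{t-2}$ to both players (if $t\ge3$). Finally, with probability $z_t$, tell $y_{t-1}$ to player 1 (if $t\ge2$). This structure has delay at most one. Beyond the state of $G$, it needs to store only the last two action profiles.

Given a strategy $\sigma_1$ in $G$, let $\widehat\sigma_1$ choose $b_{t1}$ according to $\sigma_1$, and choose $x_t=y_{t-1}$ if this bit was disclosed and a fair bit otherwise. Given a strategy $\sigma_2$ in $G$, let $\widehat\sigma_2$ choose $b_{t2}$ according to $\sigma_2$, and choose the $y_t$ as independent fair bits.

\smallskip
\noindent\textsc{Step 1:} Both values of $\Gamma^*$ are at least those of $G$.

Suppose that player 1 uses $\widehat\sigma_1$. Given all that happened before stage $t$ and the signals of $G$ at stage $t$, the probability that $x_t=y_{t-1}$ is $(1+z_t)/2$. By the strong law for bounded martingale differences, $g_1=Z$ almost surely.

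Let $\sigma_2^*$ be any strategy of player 2 in $\Gamma^*$. Because she knows the scores, she can run $\sigma_2^*$ in $G$, privately generating the bits $y_t$, the disclosures, and the guesses $x_t$. This defines a strategy $\sigma_2$ in $G$ such that
\[
u_1(\widehat\sigma_1,\sigma_2^*)=\dE_{\sigma_1,\sigma_2}[Z]\qquad\text{for every }\sigma_1.
\]
The claim follows for both values.

\smallskip
\noindent\textsc{Step 2:} Both values of $\Gamma^*$ are at most those of $G$.

Suppose that player 2 uses $\widehat\sigma_2$. Let $\mathcal G_t$ be generated by the signals of $G$ at stage $t$ and by all that happened before stage $t$, except $y_{t-1}$. The bit $y_{t-1}$ has not influenced any of these variables, so it is independent of $\mathcal G_t$. Hence the probability that $x_t=y_{t-1}$, given $\mathcal G_t$, is at most $(1+z_t)/2$. The $\mathcal G_t$ increase and this event belongs to $\mathcal G_{t+1}$, so the same strong law gives $g_1\le Z$ almost surely.

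Player 1 can run in $G$ any strategy $\sigma_1^*$ of $\Gamma^*$, privately generating the fair bits $y_t$ and the disclosures. This defines a strategy $\sigma_1$ in $G$ with $u_1(\sigma_1^*,\widehat\sigma_2)\le\dE_{\sigma_1,\sigma_2}[Z]$ for every $\sigma_2$, and the claim follows.

\smallskip
If $nZ$ is an integer, rounding $g_1$ down preserves both $g_1=Z$ and $g_1\le Z$. So the proof also applies to $\Gamma_n^*$.
\end{proof}

\subsection{The pushing game}

Fix $n\in\dN$ and $j\in\{0,\ldots,n\}$. The \emph{pushing game} $G_{n,j}$ is the following score game. There is a \emph{level} $k\in\{0,\ldots,n\}$, which starts at $j$ and is announced at every stage. The score is $k/n$. The monitoring device also records, without announcing it, whether one of the players is \emph{stuck}. Initially nobody is.

Player 1 is active at odd stages and player 2 at even stages. The active player is privately told a fresh fair bit, the \emph{key}, and \emph{pushes} by choosing the action that differs from the key. Only pushes affect the level and the record, and at the levels 0 and $n$ nothing changes any more. At a level $0<k<n$ the rules are as follows.
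\begin{itemize}
\item If nobody is stuck and player 1 pushes, then with probability $\alpha_k:=\frac{k}{k+2}$ the level becomes $k+1$. Otherwise the level stays at $k$ and player 1 becomes stuck.
\item If nobody is stuck and player 2 pushes, then with probability $\beta_k:=\frac{n-k}{n-k+2}$ the level becomes $k-1$. Otherwise the level stays at $k$ and player 2 becomes stuck.
\item Pushes by a stuck player have no effect. If player 1 is stuck, a push by player 2 moves the level to 0. If player 2 is stuck, a push by player 1 moves it to $n$.
\end{itemize}
The monitoring is finite-state, and $G_{2,1}$ is the game of Example~\ref{ex-two}.

Each push in the first two cases fails with probability at least $\frac2{n+1}$, and after a failure the level changes at most once. So, under any strategies, the level is almost surely eventually constant, and $nZ$ is its final value.

The probabilities are chosen so that, for $0<k<n$,
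\begin{equation}\label{eq-identities}
\alpha_k\,\ell_{k+1}=\ell_k,\qquad \beta_k\,\ell_{k-1}+(1-\beta_k)\,\frac kn=\ell_k.
\end{equation}
The first identity is immediate. The second holds because
\[
\frac kn-\ell_k=\frac{k(n-k)}{n(n+1)}\qquad\text{and}\qquad\frac kn-\ell_{k-1}=\frac{k(n-k+2)}{n(n+1)}.
\]

\begin{proposition}\label{prop-push}
The maxmin value of $G_{n,j}$ is at most $\ell_j$, and its minmax value is at least $w_j$.
\end{proposition}

\begin{proof}
Exchanging the players and replacing $k$ by $n-k$ preserves the rules, apart from the parity of the stages, which plays no role below. It therefore suffices to prove the first claim. Fix a strategy $\sigma_1$ and $\delta>0$. We construct a reply under which $\dE[Z]\le\ell_j+\delta$.

A \emph{phase} is a maximal interval of stages on which the level is constant. Both players see when a phase begins. Let $X_m:=\ell_k$ if there is an $m$-th phase and its level is $k$, and let $X_m:=Z$ if there is no $m$-th phase. Then $X_1=\ell_j$, and almost surely $X_m=Z$ for all large $m$. By bounded convergence, it is enough to define the reply phase by phase so that
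\begin{equation}\label{eq-super}
\dE[X_{m+1}]\le\dE[X_m]+\delta2^{-m}.
\end{equation}
If there is no $m$-th phase, or if its level is 0 or $n$, then $X_{m+1}=X_m$, because $\ell_0=0$ and $\ell_n=1$.

Suppose that the reply has been defined for the earlier phases. Let $h$ be a private history of player 2 that has positive probability and at which the $m$-th phase begins, at a level $0<k<n$. At this moment nobody is stuck. Let $\dQ$ be the law of the play, given $h$, if player 2 never pushes again. Let $\rho$ be the first stage from now on at which player 1 pushes, with $\rho=\infty$ if there is none. Choose a future even stage $T$ such that
\[
\dQ(T<\rho<\infty)\le\delta2^{-m}.
\]
In this phase, player 2 pushes at stage $T$ if the phase lasts that long, and at no other stage.

The event $\{\rho<T\}$ has the same probability under this reply, given $h$, as under $\dQ$. Since $\rho\neq T$, there are two cases.

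\smallskip
\noindent\textsc{Case 1:} $\rho<T$. With probability $\alpha_k$ the push at stage $\rho$ succeeds, and $X_{m+1}=\ell_{k+1}$. Otherwise player 1 is stuck, the push at stage $T$ moves the level to 0, and $X_{m+1}=0$. By Eq.~\eqref{eq-identities}, the conditional expectation of $X_{m+1}$ is $\ell_k$.

\smallskip
\noindent\textsc{Case 2:} $\rho>T$. With probability $\beta_k$ the push at stage $T$ succeeds, and $X_{m+1}=\ell_{k-1}$. Otherwise player 2 is stuck. Then $X_{m+1}=k/n$ if $\rho=\infty$, and $X_{m+1}=1$ if $\rho<\infty$.

When her push fails, player 1 sees her choose a fair bit that is independent of the past, and he sees that the level is unchanged. He sees the same under $\dQ$, because he is never told her key. She does not push again in this phase. Hence, up to stage $\rho$, his private history has the same law as under $\dQ(\,\cdot\mid\rho>T)$. By Eq.~\eqref{eq-identities}, the conditional expectation of $X_{m+1}$ in Case 2 is at most $\ell_k+\dQ(\rho<\infty\mid\rho>T)$.

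\smallskip
Combining the cases,
\[
\dE[X_{m+1}\mid h]\le\ell_k+\dQ(T<\rho<\infty)\le\ell_k+\delta2^{-m}.
\]
Averaging over the countably many histories $h$ gives Eq.~\eqref{eq-super}.
\end{proof}

To pass to the limit in $n$ within a single game, we let either player make $n$ as large as she wishes.

\begin{proposition}\label{prop-limit}
For every $\lambda\in[0,1]$ there is a score game whose maxmin value is at most $\lambda^2$ and whose minmax value is at least $1-(1-\lambda)^2$.
\end{proposition}

\begin{proof}
The game starts with a part in which the only signals are the past actions. The score is 0 until player 1 first chooses the action 1. After that it is 1, until the first later stage at which player 2 chooses the action 1. If this is stage $n$, then $G_{n,\lfloor\lambda n\rfloor}$ is played from the next stage on, with the stages renumbered. Note that
\[
\ell^n_{\lfloor\lambda n\rfloor}\to\lambda^2\quad\text{and}\quad w^n_{\lfloor\lambda n\rfloor}\to1-(1-\lambda)^2\qquad\text{as }n\to\infty.
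\]

Fix $n_0\in\dN$ and $\delta>0$. Against a given $\sigma_1$, let player 2 choose 0 before stage $n_0$ and 1 from then on, until the pushing game starts. There she uses the reply of Proposition~\ref{prop-push} to the continuation of $\sigma_1$. If the pushing game never starts, then $Z=0$. Hence $\dE[Z]\le\sup_{n\ge n_0}\ell^n_{\lfloor\lambda n\rfloor}+\delta$.

Against a given $\sigma_2$, let player 1 first choose 1 at stage $n_0$, and use his reply from Proposition~\ref{prop-push} if the pushing game starts. If it never starts, then $Z=1$. Hence $\dE[Z]\ge\inf_{n\ge n_0}w^n_{\lfloor\lambda n\rfloor}-\delta$. Now let $n_0\to\infty$ and $\delta\to0$.
\end{proof}

\section{The Proof of Theorem \ref{thm-two}}\label{sec-two}

\subsection{Win-lose games}

Fix a two-player constant-sum game with eventually revealing monitoring. Let $e_t\in\{0,1\}$ be the result of the absorption lottery at stage $t$. It is convenient to announce $e_t$ to both players, and to let the play go on after absorption, with no effect on the payoff. This changes neither $\lv$ nor $\uv$. Put $\omega_t:=(a_t,e_t)\in\Omega:=A\times\{0,1\}$. Then $U_1$ is a Borel function of $\omega=(\omega_t)_{t\in\dN}$.

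We use the following form of Martin's (1998) theorem; see Shmaya (2011, Proposition A.1).

\begin{theorem}[Martin (1998)]\label{thm-martin}
Consider an infinite two-player win-lose game with perfect information and chance moves, in which the set of moves at each step is finite. If the winning set of a player is Borel, then the game has a value. Moreover, for every $\delta>0$, her winning set can be replaced by a compact subset so that her value decreases by less than $\delta$.
\end{theorem}

The next lemma is proved by the argument of Shmaya (2011); see Arieli and Levy (2015) for random signals.

\begin{lemma}\label{lem-winlose}
For every Borel set $W\subseteq\Omega^\dN$,
\[
\sup_{\sigma_1}\inf_{\sigma_2}\dP_{\sigma_1,\sigma_2}(W)=\inf_{\sigma_2}\sup_{\sigma_1}\dP_{\sigma_1,\sigma_2}(W).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. Choose $0=t_0<t_1<\cdots$ so that at all stages after $t_k$ both players know $\omega_1,\ldots,\omega_k$. Block $k$ consists of the stages $t_{k-1}+1,\ldots,t_k$. For each player and each stage $t$, fix a finite set of mixed actions that is $\delta2^{-t}$-dense in total variation. A \emph{$k$-plan} of a player assigns one of these mixed actions to each of her private histories at each stage of block $k$. There are finitely many $k$-plans. By coupling, any strategy can be replaced by a sequence of plans so that, whatever the opponent does, the probability of every event changes by at most $\delta$.

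\smallskip
\noindent\textsc{Step 1:} A game with perfect information.

In round $k$, player 1 announces a $k$-plan $\pi_{k1}$, and then player 2 announces a $k$-plan $\pi_{k2}$. Let $\dP_k$ be the law of the first $t_k\ge k$ stages of the original game under the plans announced so far. Chance then publicly draws $\omega_k$ from $\dP_k(\,\cdot\mid\omega_1,\ldots,\omega_{k-1})$, or arbitrarily if the condition has probability zero. Player 1 wins if $\omega\in W$.

By Theorem~\ref{thm-martin}, this game has a value $v^*$. Projecting the compact set given by that theorem onto $\Omega^\dN$, we obtain a compact set $K\subseteq W$ such that player 1 can guarantee $\omega\in K$ with probability at least $v^*-\delta$.

\smallskip
\noindent\textsc{Step 2:} For every $\sigma_2$ there is a $\sigma_1$ with $\dP_{\sigma_1,\sigma_2}(K)\ge v^*-2\delta$.

Replace $\sigma_2$ by a fixed sequence of plans $\pi_2=(\pi_{k2})_k$, at a cost of $\delta$. In the game of Step 1, player 1 has a pure reply to this sequence under which $K$ has probability at least $v^*-\delta$. Under this reply $\pi_{k1}$ is a function of $\omega_1,\ldots,\omega_{k-1}$. In the original game he knows these variables throughout block $k$, so using this plan in block $k$ defines a strategy $\sigma_1$.

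The law of $\omega$ is the same in the two games. Indeed, fix a prefix $(\omega_1,\ldots,\omega_k)$ and the plans that the reply selects along it. On histories that agree with this prefix, $\sigma_1$ coincides with these plans. So the probability of the prefix under $(\sigma_1,\pi_2)$ is $\dP_k(\omega_1,\ldots,\omega_k)$. Since $\dP_k$ and $\dP_{k-1}$ agree on the first $k-1$ stages, induction shows that this is the product of the probabilities of the chance moves in Step 1.

\smallskip
\noindent\textsc{Step 3:} Conclusion.

Let $K_m$ be the set of sequences that agree with some element of $K$ in the first $m$ coordinates. These sets decrease to $K$. The original game with winning set $K_m$ is a finite game with perfect recall. By Step 2, the minimax theorem, and Kuhn's theorem, some strategy $\sigma_1^m$ guarantees $K_m$ with probability at least $v^*-2\delta$. Let $\sigma_1$ be the pointwise limit of a subsequence of $(\sigma_1^m)_m$. For fixed $m$ and $\sigma_2$, the probability of $K_m$ is continuous in the strategy of player 1. Hence $\sigma_1$ guarantees each $K_m$, and therefore $K$ and $W$, with probability at least $v^*-2\delta$.

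The same argument, applied to player 2 and the complement of $W$, shows that she can keep the probability of $W$ at most $v^*+2\delta$. So the two sides in the statement differ by at most $4\delta$.
\end{proof}

\subsection{Proof of Part 1}

For $c\in(0,1]$, let $\varphi(c)$ be the common value in Lemma~\ref{lem-winlose} for the set $\{U_1\ge c\}$. We have $U_1\ge c\cdot\one_{\{U_1\ge c\}}$ and $1-U_1\ge(1-c)\cdot\one_{\{U_1<c\}}$. Hence
\[
\lv\ge c\,\varphi(c),\qquad 1-\uv\ge(1-c)\bigl(1-\varphi(c)\bigr).
\]
It follows that
\[
\frac{\lv}{c}+\frac{1-\uv}{1-c}\ \ge\ 1\qquad\text{for every }c\in(0,1).
\]
The infimum of the left-hand side over $c$ is $\bigl(\sqrt{\lv}+\sqrt{1-\uv}\bigr)^2$. As $\lv\le\uv$, we obtain $(\lv,\uv)\in R$.

Suppose now that the payoffs lie in $\{0,\frac1n,\ldots,1\}$. Then $U_1<\frac kn$ implies $1-U_1\ge\frac{n+1-k}{n}$. The same argument with $c=k/n$ shows that $(\ell,w)=(\lv,\uv)$ satisfies
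\begin{equation}\label{eq-lines}
\frac{\ell}{k}+\frac{1-w}{n+1-k}\ \ge\ \frac1n,\qquad k=1,\ldots,n.
\end{equation}
The $k$-th inequality is an equality at $(\ell_{k-1},w_{k-1})$ and at $(\ell_k,w_k)$. Indeed, at these two points its left-hand side is
\[
\frac{(k-1)+(n-k+2)}{n(n+1)}\qquad\text{and}\qquad\frac{(k+1)+(n-k)}{n(n+1)},
\]
respectively. The line through the two points has slope $\frac{n+1-k}{k}$, which decreases in $k$. So Eq.~\eqref{eq-lines} says that $(\ell,w)$ lies on or below the concave polygonal line with the vertices $(\ell_k,w_k)$, which runs from $(0,0)$ to $(1,1)$. Together with $\ell\le w$, this means that $(\ell,w)\in R_n$.

\subsection{Proof of Part 2}

Apply Lemma~\ref{lem-reduction} to $G_{n,j}$. By Proposition~\ref{prop-push}, the resulting values of $\Gamma_n^*$ satisfy $\lv\le\ell_j$ and $\uv\ge w_j$. They also satisfy Eq.~\eqref{eq-lines} for $k=\max\{j,1\}$, which is an equality at $(\ell_j,w_j)$. Its left-hand side is strictly increasing in $\ell$ and strictly decreasing in $w$. Hence the values of $G_{n,j}$ are exactly $(\ell_j,w_j)$.

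In the same way, Lemma~\ref{lem-reduction} and the inequality $\sqrt{\lv}+\sqrt{1-\uv}\ge1$ show that the values of the score game in Proposition~\ref{prop-limit} are exactly $\bigl(\lambda^2,1-(1-\lambda)^2\bigr)$. As $\lambda$ ranges over $[0,1]$, these points trace the graph of the concave function $w=2\sqrt\ell-\ell$. The set $R$ is the region between this graph and its chord, so each point of $R$ is a convex combination of three of them.

Finally, suppose that one of finitely many score games is selected by a lottery whose result is announced at stage 1. This is again a score game. The players can choose their strategies separately for each result, so its pair of values is the corresponding convex combination of the pairs of values. Hence every point of $R$ is the pair of values of a score game. Every point of $R_n$ is the pair of values of a lottery over $G_{n,0},\ldots,G_{n,n}$, which is finite-state and in which $nZ$ is almost surely an integer. Lemma~\ref{lem-reduction} transfers these values to $\Gamma^*$ and to $\Gamma_n^*$, respectively. This proves Theorem~\ref{thm-two}.

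\section{Open Problems}\label{sec-open}

Our two-player examples use signals that react to past actions and past signals, and our example with exogenous lags has three players. We do not know whether every two-player absorbing Blackwell game with tail-measurable payoffs has $\ep$-equilibria when the lags are drawn privately at the outset. All our examples also rely on random signals that are never disclosed, so they do not decide the question for the deterministic signals of Shmaya (2011). Finally, Theorem~\ref{thm-two} is exact only for constant-sum games. For general two-player games with payoffs in $[0,1]$ and eventually revealing monitoring, it shows that the infimum of the $\ep$ for which an $\ep$-equilibrium always exists is at least $\frac14$. We have not determined this constant.

\section*{References}

\begin{enumerate}

\item Arieli I. and Levy Y.J. (2015) Determinacy of Games with Stochastic Eventual Perfect Monitoring. \emph{Games and Economic Behavior}, \textbf{91}, 166--185.

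\item Ashkenazi-Golan G., Flesch J., Predtetchinski A., and Solan E. (2022) Existence of Equilibria in Repeated Games with Long-Run Payoffs. \emph{Proceedings of the National Academy of Sciences}, \textbf{119}, e2105867119.

\item Ashkenazi-Golan G., Flesch J., and Solan E. (2022) Absorbing Blackwell Games. arXiv:2208.11425.

\item Aumann R.J. (1964) Mixed and Behavior Strategies in Infinite Extensive Games. In \emph{Advances in Game Theory}, Annals of Mathematics Studies 52, 627--650.

\item Bar Castellon Koltun G., Lehrer E., and Solan E. (2025) The Maxmin Value of Repeated Games with Incomplete Information on One Side and Tail-Measurable Payoffs. arXiv:2512.01581.

\item Blackwell D. and Ferguson T.S. (1968) The Big Match. \emph{Annals of Mathematical Statistics}, \textbf{39}, 159--163.

\item Bliss C. and Nalebuff B. (1984) Dragon-Slaying and Ballroom Dancing: The Private Supply of a Public Good. \emph{Journal of Public Economics}, \textbf{25}, 1--12.

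\item Cardozo M. (2026) Uniform Equilibrium in Absorbing Games with Finitely Many Players. arXiv:2612.27766.

\item Gimbert H., Renault J., Sorin S., Venel X., and Zielonka W. (2016) On Values of Repeated Games with Signals. \emph{Annals of Applied Probability}, \textbf{26}, 402--424.

\item Gurel-Gurevich O. (2009) Pursuit-Evasion Games with Incomplete Information in Discrete Time. \emph{International Journal of Game Theory}, \textbf{38}, 367--376.

\item Koren G. (1992) Two-Person Repeated Games Where Players Know Their Own Payoffs. Manuscript.

\item Martin D.A. (1998) The Determinacy of Blackwell Games. \emph{Journal of Symbolic Logic}, \textbf{63}, 1565--1581.

\item Shmaya E. (2011) The Determinacy of Infinite Games with Eventual Perfect Monitoring. \emph{Proceedings of the American Mathematical Society}, \textbf{139}, 3665--3678. Numbering as in arXiv:0902.2254.

\item Simon R.S. (2023) A Stochastic Game without Approximate Equilibria. arXiv:2310.04217.

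\item Solan E. and Vohra R. (2002) Correlated Equilibrium Payoffs and Public Signalling in Absorbing Games. \emph{International Journal of Game Theory}, \textbf{31}, 91--121.

\item Yin Z. (2026) Approximate Equilibria in Multiplayer Blackwell Games. arXiv:2612.40161.

\end{enumerate}

\end{document}
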